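# A Feynman–Kac formula for nondegenerate quasilinear SPDEs by forward-backward doubly stochastic differential equations with jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems of quasilinear stochastic partial differential-integral equations whose drift, diffusion matrix and jump sizes depend on the solution. The noise consists of a transport term and a multiplicative term. An example shows that the fully coupled forward-backward doubly stochastic differential equation with the same coefficients need not represent the solution. We construct one that does. It contains an additional Brownian motion and lies on the boundary of the usual contraction condition.

We assume uniform ellipticity, deterministic Lipschitz coefficients with bounded forward part, smooth bounded noise coefficients and terminal value, and multiplicative noise tangent to large spheres. We prove that the new system has a unique square-integrable solution on every time interval and represents the unique classical solution. No monotonicity is needed. Without the tangency condition, the classical solution still exists, and the formula holds once the multiplicative noise is truncated at a sufficiently large random level.

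## 1. Introduction

Fully coupled forward-backward stochastic differential equations (FBSDEs) are the characteristics of quasilinear parabolic equations. Ma, Protter and Yong [17] and Delarue [8] used this connection to solve nondegenerate FBSDEs on arbitrary time intervals; see also Pardoux and Tang [22]. Poisson jumps lead to nonlocal equations, as in Barles, Buckdahn and Pardoux [3] and Shamarova and Sá Pereira [24].

Pardoux and Peng [20] represented stochastic partial differential equations (SPDEs) by adding a backward Itô integral. Their forward equation is decoupled, so the leading operator is linear. Peng and Shi [23] then defined fully coupled forward-backward doubly stochastic differential equations (FBDSDEs), and Zhu and Shi [26] added jumps. Both papers prove solvability under monotonicity and propose interpretations of classes of quasilinear equations. The control theory of these systems, developed by Zhang and Shi [25] and by Al-Hussein and Gherbal [2], draws its motivation from the connection with SPDEs.

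There is an obstacle when the forward coefficients depend on the backward unknown. The characteristic of the SPDE then depends on the whole path of the external noise $B$. The forward component of an FBDSDE, at time $t$, may depend only on the increments of $B$ after $t$. Example 3.4 shows the consequence. It gives a linear FBDSDE satisfying the assumptions of [2] whose value field $Y_t^{t,x}$ does not solve the SPDE with the same coefficients. No change of the deterministic coefficients of the SPDE repairs this.

In the present paper we change the FBDSDE. The stochastic partial differential-integral equation (SPDIE) to be represented is the following system for $u_t=u(t,\cdot):\mathbb R^n\to\mathbb R^m$:

$$
u_t=h+\int_t^T\mathcal A[u_s]\,ds+\int_t^T\big(Du_s\,\gamma_j+g_j(\cdot,u_s)\big)\circ\overleftarrow{dB}{}^j_s. \tag{1.1}
$$

The repeated index $j$ is summed, and

$$
\begin{aligned}
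\mathcal A[u]&=\tfrac12\sigma\sigma^*(x,u):D^2u+Du\,b(x,\theta^u)+f(x,\theta^u)+\mathcal I[u],\\
\theta^u&=(u,Z^u,k^u)=\big(u,\ Du\,\sigma(x,u),\ u(x+\varphi(x,u,\cdot))-u\big),\\
\mathcal I[u]&=\int_\Theta\big(k^u(\rho)-Du\,\varphi(x,u,\rho)\big)\nu(d\rho).
\end{aligned}
$$

Let $\bar W$ be an independent copy of $B$, and write $\theta=(Y,Z,k)$. Our system on $[t,T]$ is

$$
\left\{
\begin{aligned}
dy_s={}&\big[b(y_s,\theta_s)+D\gamma_j\,(z_j+\tfrac12\gamma_j)\big]ds+\sigma\,dW_s+\int_\Theta\varphi\,\tilde N(d\rho,ds)\\
&+(z_j+\gamma_j)\,d\bar W^j_s-z_j\,\overleftarrow{dB}{}^j_s,\\
dY_s={}&-\big[f(y_s,\theta_s)+\partial_xg_j\,(z_j+\tfrac12\gamma_j)+\partial_Yg_j\,(\bar Z_j+\tfrac12g_j)\big]ds\\
&+Z\,dW_s+\int_\Theta k\,\tilde N(d\rho,ds)+\bar Z_j\,d\bar W^j_s-(\bar Z_j+g_j)\,\overleftarrow{dB}{}^j_s,\\
y_t={}&x,\qquad Y_T=h(y_T),
\end{aligned}
\right. \tag{1.2}
$$

where $\gamma$ is evaluated at $y_s$, and $\sigma,\varphi,g$ at $(y_s,Y_s)$. Each increment of $B$ that the state must forget is replaced by the corresponding increment of $\bar W$.

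System (1.2) has the form considered in [2], with forward Brownian motion $(W,\bar W)$. The unknowns $z$ and $\bar Z$ enter the diffusion coefficients with Lipschitz constant exactly one. This is excluded by the contraction conditions of [20] and [26]. The formulation in [2] omits that condition, and its Remark 3.3 points to unique solvability without monotonicity as the way to extend its scope.

Under the regularity, ellipticity and tangency assumptions (A1)–(A4) below, we prove that (1.2) is uniquely solvable for every $T$ and that $Y_s=u(s,y_s)$. We know of no earlier theorem for FBDSDEs in which ellipticity replaces monotonicity on arbitrary time intervals.

Several other works are close to ours. Matoussi, Possamaï and Sabbagh [18] represent scalar fully nonlinear SPDEs by second order equations posed under a family of measures. Backward equations with rough drivers, and their relation to doubly stochastic equations and semilinear SPDEs, are treated in [9, 10, 4]. Agresti, Sauerbrey and Veraar [1] obtain global regular solutions of scalar divergence-form quasilinear SPDEs with transport noise.

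We borrow the flow transformation from [15, 6, 9], the counting of intervals from Cass, Litterer and Lyons [7], and the comparison with a classical solution from [17]. Our chain rule belongs to the two-sided calculus of [21, 20]. The new ingredients are system (1.2), the exchange of noises in Lemma 4.2, and the use of estimate (2.1) to make $z$ square integrable.

Section 2 gives the assumptions and the solvability theorem for (1.1). Section 3 contains the main theorem and the example. The proofs are in Section 4.

## 2. Formulation of the problem and assumptions

Let $W$, $\bar W$ and $B$ be Brownian motions of dimensions $d$, $l$ and $l$. Let $N$ be a Poisson random measure with compensator $\nu(d\rho)dt$, where $\nu$ is $\sigma$-finite on a standard Borel space $\Theta$, and let $\tilde N$ be its compensated version. These four noises are independent and are realized on their canonical product space. With null sets added, put

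$$
\mathcal F_t=\mathcal F^W_t\vee\mathcal F^{\bar W}_t\vee\mathcal F^N_t\vee\mathcal F^B_{t,T},
$$

where $\mathcal F^B_{t,T}$ is generated by the increments of $B$ on $[t,T]$.

Forward integrals are taken in the filtration $\mathcal F_t\vee\mathcal F^B_{0,T}$, with predictable versions of the integrands. Backward integrals are taken in the decreasing filtration $\mathcal F_T\vee\mathcal F^B_{t,T}$. We write $\|k\|$ for the norm of $L^2_\nu$ and $\|\cdot\|_r$ for the global Hölder norm of order $r$.

Let $\mathcal M^2$ be the space of measurable processes that are $\mathcal F_t$-measurable for a.e. $t$ and square integrable for $dt\otimes d\mathbb P$. A *solution* of (1.2) is a tuple $(y,Y,z,Z,\bar Z,k)$ in $\mathcal M^2$ satisfying the integral form of (1.2), with $(y_s,Y_s)$ càdlàg and $\mathcal F_s$-measurable. If the initial time $t$ is positive, the forward noises are restarted at $t$.

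The coefficients are deterministic and independent of time. They take values as follows: $b,\varphi,\gamma_j\in\mathbb R^n$, $\sigma\in\mathbb R^{n\times d}$ and $f,g_j,h\in\mathbb R^m$. The variable $\theta$ ranges over $\mathbb R^m\times\mathbb R^{m\times d}\times L^2_\nu(\mathbb R^m)$.

- **(A1)** The maps $b(x,\theta)$, $f(x,\theta)$ and $\sigma(x,Y)$ are Lipschitz. The maps $b$, $\sigma$ and $f(\cdot,0)$ are bounded, and $h\in C_b^3$. The map $\varphi$ is measurable, and there is $\varpi\in L^2_\nu(\mathbb R)$ such that $\varphi(\cdot,\cdot,\rho)$ has supremum norm and Lipschitz constant at most $\varpi(\rho)$.
- **(A2)** $a:=\sigma\sigma^*\ge\lambda I$ for some $\lambda>0$.
- **(A3)** The maps $\gamma_j(x)$ and $g_j(x,Y)$ belong to $C_b^\infty$.
- **(A4)** There is $R$ such that $\langle Y,g_j(x,Y)\rangle=0$ for all $x$ and $j$ whenever $|Y|\ge R$.

**Remark 2.1.** Condition (A4) covers pure transport noise, noise that preserves $|Y|$, and any $g$ vanishing for large $|Y|$. No coefficient has to be small, and the jumps may have infinite variation.

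Put $G_j=Du\,\gamma_j+g_j(\cdot,u)$. The Stratonovich integral in (1.1) means

$$
\int_t^TG_j\,\overleftarrow{dB}{}^j+\tfrac12\int_t^T(DG_j\,\gamma_j+\partial_Yg_j\,G_j)\,ds .
$$

A *classical solution* of (1.1) is a continuous random field satisfying (1.1) at every $x$, such that $u_t$ is $\mathcal F^B_{t,T}$-measurable and $\sup_t\|u_t\|_{2+\alpha}<\infty$ a.s. for some $\alpha\in(0,1)$. By interpolation, $Du$ and $D^2u$ are then jointly continuous.

Fix $\chi_0\in C_c^\infty(\mathbb R^m)$ equal to one on the unit ball. For $R\in\mathbb N$, the truncation $g^R=\chi_0(Y/R)\,g$ satisfies (A4).

**Theorem 2.2.** *Assume (A1)–(A3).*

*(i) Equation (1.1) has a unique classical solution $u$. If $u^R$ is the solution corresponding to $g^R$, then almost surely $u=u^R$ for all sufficiently large $R$.*

*(ii) If (A4) also holds, then $u$ is bounded by a constant, $\sup_t\|u_t\|_{2}$ has moments of all orders, and*

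$$
\mathbb E\exp\Big(\ell\int_0^T\big(\|Du_t\|_\infty^2+\|D^2u_t\|_\infty\big)dt\Big)<\infty\qquad\text{for every }\ell>0. \tag{2.1}
$$

## 3. The doubly stochastic system and the Feynman–Kac formula

We can now state the main result.

**Theorem 3.1.** *Assume (A1)–(A4), and let $u$ be the classical solution of (1.1). For every $(t,x)\in[0,T]\times\mathbb R^n$, system (1.2) has a unique solution. It satisfies $Y_s=u(s,y_s)$ for all $s\in[t,T]$ and, $ds\otimes d\mathbb P$-a.e.,*

$$
\begin{gathered}
Z_s=Du(s,y_s)\,\sigma(y_s,Y_s),\qquad \bar Z_{j,s}=Du(s,y_s)\big(z_{j,s}+\gamma_j(y_s)\big),\\
k_s(\rho)=u\big(s,y_s+\varphi(y_s,Y_s,\rho)\big)-u(s,y_s).
\end{gathered}
$$

*In particular,*

$$
u(t,x)=Y_t^{t,x}\quad\text{a.s.} \tag{3.1}
$$

Together with Theorem 2.2(i), this gives a formula for general bounded noise.

**Corollary 3.2.** *Assume (A1)–(A3), and let $Y^{t,x,R}$ be obtained from (1.2) with $g^R$ in place of $g$. Almost surely, $u(t,x)=Y_t^{t,x,R}$ for all sufficiently large $R$.*

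We do not claim that the untruncated system is solvable in $\mathcal M^2$ without (A4).

**Remark 3.3.** If $\gamma=0$ and $b,\sigma,\varphi$ do not depend on $\theta$, then $z=\bar Z=0$, and (3.1) is the formula of [20] with jumps.

In general, suppose that a forward equation has total forward diffusion coefficient $\Sigma$ and backward term $-z\,\overleftarrow{dB}$. The calculation in Lemma 4.1 shows that the part of the drift of $u(s,y_s)$ containing second derivatives is

$$
\tfrac12D^2u:\big(\Sigma\Sigma^*-a-(z+\gamma)(z+\gamma)^*\big).
$$

System (1.2) cancels it by taking $\Sigma=(\sigma,z+\gamma)$. Any coefficient that cancels it identically in $z$ satisfies $|\Sigma|\ge|z+\gamma|$, so it cannot be a strict contraction in $z$.

The next example shows that the additional terms cannot be dropped. Its coefficients are unbounded, so we check everything directly.

**Example 3.4.** Take all dimensions equal to one, no jumps, and

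$$
b=-Y,\qquad f=x,\qquad \sigma=g=1,\qquad \gamma=0,\qquad h(x)=x .
$$

A field $x+c_t$ solves (1.1) exactly when $dc_t=c_t\,dt-dB_t$ and $c_T=0$. This gives

$$
u(t,x)=x+c_t,\qquad c_t=\int_t^Te^{-(r-t)}dB_r. \tag{3.2}
$$

The FBDSDE with the same coefficients is

$$
dy=-Y\,ds+dW-z\,\overleftarrow{dB},\qquad dY=-y\,ds-\overleftarrow{dB}+Z\,dW,\qquad y_t=x,\quad Y_T=y_T. \tag{3.3}
$$

It satisfies the monotonicity assumption of [2] with $\mu_1=1$ and $\mu_2=0$. For the difference of two solutions, integration by parts gives

$$
\mathbb E|\delta y_T|^2+\mathbb E\int_t^T(|\delta y|^2+|\delta Y|^2)\,ds=0,
$$

so $(y,Y)$ is unique. Let $dy^0=-y^0ds+dW$ with $y^0_t=x$. Differentiation shows that (3.3) is solved by $Z=1$, $z_s=-\tanh(s-t)$ and

$$
y_s=y_s^0-\int_s^T\frac{\sinh(s-t)}{\cosh(r-t)}\,dB_r,\qquad Y_s=y_s^0+\int_s^T\frac{\cosh(s-t)}{\cosh(r-t)}\,dB_r .
$$

Hence

$$
Y_t^{t,x}=x+\int_t^T\operatorname{sech}(r-t)\,dB_r,
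$$

which differs from (3.2) for $t<T$.

Up to sign, the drift of this field is $\int_t^T\operatorname{sech}'(r-t)\,dB_r$. Since $\operatorname{sech}'$ is not proportional to $\operatorname{sech}$, this Gaussian variable is not a function of $Y_t^{t,\cdot}$. The field therefore solves no Itô SPDE driven by $\overleftarrow{dB}$ whose drift is a deterministic function of time and the current field.

In contrast, put $z_s=-\frac12(1-e^{-2(s-t)})$ and solve

$$
dy=-(y+c_s)\,ds+dW+z\,(d\bar W-dB),\qquad y_t=x.
$$

For $t<r<s$, the coefficient of $dB_r$ in $y_s$ is

$$
-e^{-(s-r)}\Big(\int_t^re^{-2(r-r')}dr'+z_r\Big)=0,
$$

so $y_s$ is $\mathcal F_s$-measurable. With $Y=y+c$, $Z=1$ and $\bar Z=z$, we obtain a solution of (1.2) whose initial value is (3.2).

## 4. Proofs

We first develop a calculus for equations such as (1.2). We then solve (1.1) for each path of the noise, and finally combine the two parts.

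For a process of triples $c=(\mu,\Sigma,\kappa)$, put

$$
I_t(c)=\int_0^t\mu\,ds+\int_0^t\Sigma\,dW+\int_0^t\!\!\int_\Theta\kappa\,\tilde N(d\rho,ds).
$$

We call $c$ the *characteristics* of the Itô process $\xi_0+I_t(c)$. At a point $\xi$, Itô's formula for a map $F$ transforms $c$ into

$$
F_*c=\Big(DF\mu+\tfrac12D^2F:\Sigma\Sigma^*+\int_\Theta\big(F(\xi+\kappa)-F-DF\kappa\big)d\nu,\ \ DF\,\Sigma,\ \ F(\xi+\kappa)-F\Big).
$$

Note that $(F'\circ F)_*=F'_*F_*$.

Let $U=(U_1,\dots,U_l)$ be vector fields of class $C_b^\infty$. A càdlàg process $\xi$, with $\xi_t$ measurable for $\mathcal F_t$, is a *$U$-process* with characteristics $c$ and integrand $\zeta$ if

$$
d\xi=dI(c)+(\zeta_j+U_j(\xi))\,d\bar W^j-\zeta_j\,\overleftarrow{dB}{}^j+DU_j(\xi)\big(\zeta_j+\tfrac12U_j(\xi)\big)dt. \tag{4.1}
$$

Here $c_t$ and $\zeta_t$ are $\mathcal F_t$-measurable, and $\int_0^T(|\mu|+|\Sigma|^2+\|\kappa\|^2+|\zeta|^2)dt<\infty$ a.s.

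Set

$$
V_j=(\gamma_j,-g_j),\qquad c^0(x,\theta)=(b,\sigma,\varphi),\qquad c(x,\theta)=\big((b,-f),(\sigma,Z),(\varphi,k)\big).
$$

The differential equations in (1.2) say exactly that $(y,Y)$ is a $V$-process with characteristics $c(y,\theta)$ and with $\zeta_j+V_j=(z_j+\gamma_j,\bar Z_j)$. The definition of $\mathcal A$ is equivalent to

$$
c(x,\theta^u)=(\mathrm{id},u)_*c^0(x,\theta^u)-\big((0,\mathcal A[u]),0,0\big). \tag{4.2}
$$

Let $F_t$ and $A_t$ be $\mathcal F^B_{t,T}$-measurable fields. Suppose that, almost surely, $F,DF,D^2F,A$ are jointly continuous and $DF,D^2F$ are bounded. We say that $F$ *links $U$ to $U'$ with drift $A$* if, with $G_j=DF\,U_j-U_j'(F)$,

$$
F_t=F_T+\int_t^T\bar A\,ds+\int_t^TG_j\,\overleftarrow{dB}{}^j,\qquad \bar A=A+\tfrac12\big(DG_j\,U_j-DU_j'(F)\,G_j\big).
$$

Thus (1.1) says that $(\mathrm{id},u_t)$ links $\gamma$ to $V$ with drift $(0,\mathcal A[u_t])$.

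**Lemma 4.1 (Chain rule).** *Let $\xi$ be a $U$-process, and let $F$ link $U$ to $U'$ with drift $A$. Then $F_t(\xi_t)$ is a $U'$-process with characteristics $F_*c-(A,0,0)$. Its integrand $\zeta'$ is given by*

$$
\zeta_j'+U_j'(F)=DF\,(\zeta_j+U_j).
$$

*With $U=U'=0$, the same rule holds for the product of two $0$-processes, one of which is scalar and has no jumps.*

**Proof.** Take a partition $(t_i)$. For $s\in[t_i,t_{i+1}]$ put

$$
\xi^+_s=\xi_s+\int_{t_i}^s\zeta\,\overleftarrow{dB},\qquad \xi^-_s=\xi_{t_{i+1}}+\int_s^{t_{i+1}}\zeta\,\overleftarrow{dB}.
$$

The first process is a forward semimartingale starting from $\xi_{t_i}$. The second is a backward local martingale starting from $\xi_{t_{i+1}}$. Moreover $\xi^+_{t_{i+1}}=\xi^-_{t_i}$.

Apply Itô's formula to $F_{t_i}(\xi_s^+)$ in the forward filtration, where $F$ is known initially. Apply the ordinary Itô–Wentzell formula [12] to $F_s(\xi_s^-)$ in the backward filtration. Together they express $F_{t_{i+1}}(\xi_{t_{i+1}})-F_{t_i}(\xi_{t_i})$.

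Sum over $i$ and let the mesh tend to zero. Almost surely $\xi_s^\pm\to\xi_s$ boundedly for a.e. $s$, so dominated convergence applies to all the Lebesgue and stochastic integrals. Besides $I(F_*c)$, we obtain the terms

$$
DF(\zeta_j+U_j)\,d\bar W^j-(G_j+DF\zeta_j)\,\overleftarrow{dB}{}^j
$$

and, with $\zeta_j^\circ=\zeta_j+\frac12U_j$, the drift

$$
-\bar A+DF\,DU_j\,\zeta_j^\circ+\tfrac12D^2F[\zeta_j+U_j,\zeta_j+U_j]-\tfrac12D^2F[\zeta_j,\zeta_j]-DG_j\,\zeta_j .
$$

The two Hessian terms add up to $D^2F[U_j,\zeta_j^\circ]$. Differentiating $G_j$ gives

$$
DG_j\,\zeta_j^\circ=D^2F[U_j,\zeta_j^\circ]+DF\,DU_j\,\zeta_j^\circ-DU_j'\,DF\,\zeta_j^\circ .
$$

The drift therefore equals $-A+DU_j'(DF\zeta_j^\circ+\frac12G_j)$. For $\zeta_j'=G_j+DF\zeta_j$, this is $-A+DU_j'(\zeta_j'+\frac12U_j')$, as required.

Global bounds on the derivatives were used only for the jump terms. For the stated product, those terms are linear in $\kappa$, so the same proof applies. ∎

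Let $\pi_t$ exchange the increments of $B$ and $\bar W$ on $[0,t]$. This is a measure-preserving involution, jointly measurable in $(t,\omega)$. For a process $X$, put

$$
\hat X_t=X_t\circ\pi_t .
$$

The exchange carries $\mathcal F_t$ to $\mathcal F^W_t\vee\mathcal F^N_t\vee\mathcal F^B_{0,T}$ and back. It fixes $W$, $N$ and every $\mathcal F^B_{t,T}$-measurable variable.

Let $\mathcal H$ be the Hilbert space of pairs $e=(x_0,c)$, where $x_0$ is a vector and $c$ is a square-integrable $(W,N)$-predictable triple. Write $I_te=x_0+I_t(c)$. We denote by $\nabla$ the Malliavin derivative with respect to $B$, and by $\mathbb D^{1,2}$ its domain [19].

**Lemma 4.2 (Exchange of noises).**

*(a) Let $e=(x_0,c)\in\mathbb D^{1,2}(\mathcal H)$. Then $(I_te)\circ\pi_t$ has a version that is a $0$-process with characteristics $\hat c$ and integrand $\zeta_t=I_t(\nabla_te)\circ\pi_t$.*

*(b) Let $\xi$ be a $0$-process with $\mathbb E\sup_t|\xi_t|^2<\infty$. Suppose that there is a nonnegative $\varrho\in\mathbb D^{1,2}$ such that, for every $r$,*

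$$
\mathbb E\int_0^T1_{\{\varrho\circ\pi_t\le r\}}\big(|\mu|+|\Sigma|^2+\|\kappa\|^2+|\zeta|^2\big)dt<\infty .
$$

*Then $\hat\xi_t=\xi_0+I_t(\hat c)$ a.s. for every $t$.*

**Proof.** (a) For deterministic $q\in L^2(0,T;\mathbb R^l)$,

$$
\Big(\int_0^Tq\,dB\Big)\circ\pi_t=\int_0^Tq\,dB+\int_0^tq\,(d\bar W-\overleftarrow{dB}).
$$

By Lemma 4.1, if $G$ is a smooth bounded cylindrical functional of $B$, then $G\circ\pi_t$ is a $0$-process with zero characteristics and integrand $(\nabla_tG)\circ\pi_t$. The product rule proves (a) for $e=Ge_0$ with $e_0\in\mathcal H$.

Such elements span a dense subspace of $\mathbb D^{1,2}(\mathcal H)$. Since $\pi_t$ preserves $\mathbb P$, each term of the integral form of (4.1) depends continuously on $e$, from $\mathbb D^{1,2}(\mathcal H)$ to $L^2$. This proves (a).

(b) Let $G=G_0\chi(\varrho)$, where $G_0$ is smooth, bounded and cylindrical, and $\chi\in C_c^\infty$. By (a) and the product rule, $\hat G\xi$ is a $0$-process with characteristics $\hat Gc$ and integrand

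$$
\zeta'=\hat G\zeta+\xi\,\widehat{\nabla G}.
$$

The hypotheses give $\mathbb E(\int_0^T|\zeta'|^2dt)^{1/2}<\infty$.

Let $\mathbb E^0$ be conditional expectation given $(W,N)$. It annihilates the integrals of $\zeta'$ against $d\bar W$ and $\overleftarrow{dB}$. It also commutes with $I_t$ and is invariant under each $\pi_s$. Hence

$$
\mathbb E^0[G(\hat\xi_t-\xi_0)]=I_t\big(\mathbb E^0[\hat Gc]\big)=I_t\big(\mathbb E^0[G\hat c]\big)=\mathbb E^0[G\,I_t(\hat c)].
$$

The variable $\hat\xi_t-\xi_0-I_t(\hat c)$ is a function of $(W,N,B)$, integrable on each set $\{\varrho\le r\}$. Since $G_0$ and $\chi$ are arbitrary, it vanishes. ∎

We turn to the pathwise equation. Let $\beta$ be a geometric $p$-rough path with $p=5/2$, and let $\|\beta\|_{[s,t]}$ be its homogeneous $p$-variation norm. The flow of $d\xi=V_j(\xi)\,d\beta^j$ has the form

$$
\Phi_{s,t}(x,Y)=\big(\psi_{s,t}(x),\eta_{s,t}(x,Y)\big).
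$$

We use the following standard facts from [11, Chapters 10, 11, 17] and [15, Chapter 4].

- The maps $\Phi_{s,t}$ are smooth diffeomorphisms. They, their inverses and their derivatives depend continuously on $(s,t,\beta)$, locally uniformly in space.
- If $\|\beta\|_{[s,t]}\le1$, then $\|\Phi_{s,t}^{\pm1}-\mathrm{id}\|_4\le C_V\|\beta\|_{[s,t]}$. The constant $C_V\ge1$ depends on bounds for finitely many derivatives of $V$.
- If $\beta$ is the Stratonovich lift $\mathbf B$ of $B$, then $\Phi_{t,T}$ links $V$ to $0$ and $\Phi_{t,T}^{-1}$ links $0$ to $V$, both with zero drift. The same holds for $\psi$ and $\gamma$.

For $q\in L^2(0,T;\mathbb R^l)$, let $\beta^q$ be the translate of $\beta$ by $\int_0^\cdot q\,dt$, with flow $\Phi^q$. The chain rule for smooth paths, followed by approximation, gives

$$
\partial_t\big[\Phi_{t,T}\circ(\Phi^q_{t,T})^{-1}\big]=(D\Phi_{t,T}V_j)\circ(\Phi^q_{t,T})^{-1}\,q_t^j. \tag{4.3}
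$$

For $\delta\le\frac12$, call $[s,\tau]$ *$\delta$-short* if $C_V\|\beta\|_{[s,\tau]}\le\delta$. Starting from $T$, divide $[0,T]$ into maximal $\delta$-short intervals, with endpoints $T=\tau_0>\dots>\tau_J=0$. Superadditivity of the $p$-variation gives $J\le1+(C_V\|\beta\|_{[0,T]}/\delta)^p$. Composing the flows over these intervals gives

$$
\|\Phi_{s,t}^{\pm1}-\mathrm{id}\|_\infty\le J,\qquad \|D\Phi_{s,t}^{\pm1}\|_3\le e^{CJ}. \tag{4.4}
$$

For $\beta=\mathbf B$, extend $B$ to negative times. By the strong Markov property in reversed time, the successive lengths are independent copies of a positive variable $\vartheta$. Thus

$$
\mathbb P(J>i)\le e^{\ell T}(\mathbb Ee^{-\ell\vartheta})^i\qquad\text{for every }\ell>0.
$$

Since $\mathbb Ee^{-\ell\vartheta}\to0$ as $\ell\to\infty$, we obtain

$$
\mathbb Ee^{CJ}<\infty\qquad\text{for every }C. \tag{4.5}
$$

Let $u$ be a continuous function with $\sup_t\|u_t\|_{2+\alpha}<\infty$. For $t\le\tau$, define $v$ by

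$$
v_t\circ\psi_{t,\tau}=\eta_{t,\tau}(\cdot,u_t).
$$

We call $u$ a *pathwise solution* if

$$
(\partial_tv_t)\circ\psi_{t,\tau}=-\partial_Y\eta_{t,\tau}(\cdot,u_t)\,\mathcal A[u_t]. \tag{4.6}
$$

Because $\Phi_{t,T}=\Phi_{\tau,T}\circ\Phi_{t,\tau}$, the choice of $\tau$ does not affect this property. In particular, pathwise solutions can be concatenated. On an interval ending at $T$, we also require $u_T=h$.

**Lemma 4.3.** *A field such that $u_t$ is $\mathcal F^B_{t,T}$-measurable is a classical solution of (1.1) if and only if it is almost surely a pathwise solution for $\mathbf B$.*

**Proof.** With $\tau=T$,

$$
(\mathrm{id},v_t)=\Phi_{t,T}\circ(\mathrm{id},u_t)\circ\psi_{t,T}^{-1}.
$$

If $u$ is classical, apply Lemma 4.1 successively with these three maps, starting from a constant $0$-process. The resulting $0$-process has no stochastic integrals, and its drift is given by (4.6).

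Conversely, $(\mathrm{id},u_t)=\Phi_{t,T}^{-1}\circ(\mathrm{id},v_t)\circ\psi_{t,T}$. If $v$ is smooth in space, the ordinary Stratonovich chain rule shows that this field links $\gamma$ to $V$ with drift

$$
\big(0,-(\partial_Y\eta)^{-1}(\partial_tv)\circ\psi\big).
$$

In general, mollify $v$ in space. The Itô form of the identity contains only two spatial derivatives, so it passes to the limit. Equation (4.6) then gives (1.1). ∎

Fix $\beta$. A *frozen solution* from $(s,x)$ is a $(W,N)$-adapted process $(X,\theta)$, $\theta=(Y,Z,k)$, with the following properties:

- $X_s=x$, $Y_T=h(X_T)$ and $\mathbb E\int_s^T|\theta|^2dt<\infty$;
- $\Phi_{t,T}(X_t,Y_t)$ is an Itô process with characteristics $(\Phi_{t,T})_*c(X_t,\theta_t)$.

Every pathwise solution $u$ on $[s,T]$ *generates* a frozen solution. Indeed, require $\psi_{t,T}(X_t)$ to have characteristics $(\psi_{t,T})_*c^0(X_t,\theta^{u_t}(X_t))$. This is a stochastic differential equation with bounded Lipschitz coefficients. Set $\theta_t=\theta^{u_t}(X_t)$, apply Itô's formula to $v_t(\psi_{t,T}(X_t))$, and use (4.2) and (4.6).

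In the next four lemmas we assume (A1)–(A4). The path $\beta$ is fixed, and constants do not depend on it.

**Lemma 4.4.** *There is $M\ge\|h\|_\infty$ such that every frozen solution satisfies $|Y|\le M$. Every pathwise solution on an interval $[s,T]$ therefore satisfies $|u|\le M$.*

**Proof.** Choose a smooth convex $\chi$ that vanishes on $[0,R^2]$ and has derivative one on $[R^2+1,\infty)$. Put $\phi(x,Y)=\chi(|Y|^2)$. By (A4), $D\phi\,V_j=0$, so $\phi\circ\Phi_{t,T}=\phi$.

Consequently $\phi(X_t,Y_t)$ is a semimartingale with the drift of $\phi_*c$. By convexity of $\chi$, this drift is at least

$$
\chi'(|Y|^2)\big(|Z|^2+\|k\|^2-2\langle Y,f\rangle\big)\ge-C(1+\phi).
$$

Its absolute value is at most $C(1+|\theta|^2)$. Since $|Y|^2\le C+\phi$, the usual localization and Burkholder–Davis–Gundy argument gives $\mathbb E\sup_{r\ge t}\phi(X_r,Y_r)<\infty$ whenever $\mathbb E|Y_t|^2<\infty$. This holds for a.e. $t$.

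From any such time onwards, $e^{Cr}(1+\phi)$ is a submartingale with bounded terminal value. The bound on $Y$ follows, and right continuity extends it to time $s$. Applying it to the generated solutions from all starting points bounds $u$. ∎

We recall two results for the linear equation

$$
\partial_tv+\tfrac12\mathsf a:D^2v+\mathsf r=0,
$$

with $\mathsf a$ bounded, measurable and uniformly elliptic. Put $Q_\ell=[t_0,t_0+\ell^2]\times\{|x-x_0|\le\ell\}$.

**(L1)** The Krylov–Safonov estimate [14] gives $\alpha\in(0,1)$ and $C$, depending only on the dimension and ellipticity bounds, such that strong solutions satisfy

$$
\operatorname{osc}_{Q_{\ell'}}v\le C(\ell'/\ell)^\alpha\big(\sup\nolimits_{Q_\ell}|v|+\ell^2\|\mathsf r\|_\infty\big),\qquad \ell'\le\ell .
$$

**(L2)** Suppose that $\mathsf a_t$ and $\mathsf r_t$ are bounded in $C^\alpha$, with no regularity in time. For terminal data in $C^{2+\alpha}$, there is a unique solution bounded in $C^{2+\alpha}$, and it obeys the maximum principle [13]. The interior estimate [5, 16] is

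$$
\|v_{t_0}\|_{C^{2+\alpha}(|x-x_0|\le1)}\le C\big(\sup\nolimits_{Q_2}|v|+\sup\nolimits_t\|\mathsf r_t\|_\alpha\big).
$$

Here $C$ also depends on $\sup_t\|\mathsf a_t\|_\alpha$.

We apply these results componentwise. From now on, $\alpha$ is the exponent in (L1) for the ellipticity bounds $\lambda/4$ and $4\|a\|_\infty$. For $K\ge1$, write

$$
\|w\|_{r,K}=\|w(\cdot/K)\|_r,\qquad [w]_K=K^{-1}\|Dw\|_{1+\alpha,K}.
$$

Then $[w]_{LK}\le[w]_K/L$ for $L\ge1$, and $[w]_{K/2}\le8[w]_K$.

**Lemma 4.5.** *There are constants $\delta_0,K_0,H,L$ with the following property. Suppose that $K\ge K_0$, that $[s,\tau]$ is $\delta_0$-short, and that $\tau-s\le HK^{-2}$. For any data with $\|u_\tau\|_\infty\le M$ and $[u_\tau]_K\le1$, there is a pathwise solution on $[s,\tau]$ with $[u_t]_K\le L$. If $\tau-s=HK^{-2}$, it also satisfies $[u_s]_{K/2}\le1$.*

**Proof.** *Step 1: the transformed equation.* Write $(\psi,\eta)=\Phi_{t,\tau}$, and define $a_t$ by $a_t\circ\Phi_{t,\tau}=D\psi\,a\,D\psi^*$. Differentiate $v\circ\psi=\eta(\cdot,u)$ twice. Equation (4.6) becomes

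$$
\partial_tv+\tfrac12a_t(\cdot,v):D^2v+\mathcal R_t[v]=0,\qquad v_\tau=u_\tau,
$$

where

$$
\begin{aligned}
\mathcal R_t[v]\circ\psi={}&\partial_Y\eta\,\big(Du\,b+f+\mathcal I[u]\big)+\tfrac12(Dv\circ\psi)(a:D^2\psi)\\
&-\tfrac12\sum_{i=1}^dD^2\eta\big[(\sigma_i,Z_i^u),(\sigma_i,Z_i^u)\big].
\end{aligned}
$$

We claim that $\|v\|_{2+\alpha,K}\le L_2$ implies

$$
K^{-2}\|\mathcal R_t[v]\|_{\alpha,K}\le C(L_2)\Big(\delta_0+K^{\alpha-1}+\int_\Theta\varpi^2\wedge\frac{\varpi}{K}\,d\nu\Big). \tag{4.7}
$$

Inverting the transformation gives

$$
\|u\|_{2+\alpha,K}\le C(L_2),\qquad [u]_K\le C(L_2)\big([v]_K+K^{-1}\big). \tag{4.8}
$$

Thus $\theta^u$ is bounded by $CK$ and has Lipschitz constant at most $CK^2$. For $k^u(\rho)$, both bounds carry the factor $\varpi(\rho)$.

Since $b$ is bounded, interpolation gives $\|b(\cdot,\theta^u)\|_{\alpha,K}\le CK^\alpha$. In the norm $\|\cdot\|_{\alpha,K}$, the term $Du\,b$ is therefore $O(K^{1+\alpha})$. The terms containing $f$ and $D^2\psi$ are $O(K)$, and the term containing $D^2\eta$ is $O(\delta_0K^2)$.

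After rescaling space by $K$, the jump size has supremum norm and Lipschitz constant at most $CK\varpi$. If $K\varpi\le1$, Taylor's formula bounds the $C^\alpha$ norm of the integrand of $\mathcal I[u]$ by $C(K\varpi)^2$. If $K\varpi>1$, estimating its terms separately gives $CK\varpi$. This proves (4.7). The integral in (4.7) tends to zero as $K\to\infty$.

*Step 2: a fixed point.* Rescale space by $K$ and time by $K^2$, so that the interval becomes $[-H',0]$ with $H'\le H$. Take $H\ge4$. Let $\mathcal K$ be the set of functions satisfying

$$
\|w_t\|_\alpha\le L_1,\qquad \|w_t\|_{2+\alpha}\le L_2,\qquad \|w_t-w_{t'}\|_\infty\le L_3|t-t'|.
$$

This set is convex and compact for locally uniform convergence. For $w\in\mathcal K$, solve the linear equation with the given terminal value $v_0$ and the rescaled coefficients $\mathsf a=a_t(\cdot,w)$ and $\mathsf r=K^{-2}\mathcal R_t[w]$.

Suppose for the moment that $\sup_t\|\mathsf r_t\|_\alpha\le1/H$. The maximum principle gives $|v|\le M+1$. Extend $v-v_0$ by zero to positive times. It solves a linear equation with source $1_{\{t<0\}}(\mathsf r+\frac12\mathsf a:D^2v_0)$.

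On unit cylinders, (L1) bounds $\|v_t\|_\alpha$ by a constant independent of $w$ and $H$. We take this constant as $L_1$. Then (L2) provides $L_2$, and the equation provides $L_3$. None of the three depends on $H$.

Given $H$, we can now choose $\delta_0$ small and $K_0$ large so that (4.7) yields the assumed bound on $\mathsf r$. The map $w\mapsto v$ then preserves $\mathcal K$.

Convergence in $\mathcal K$ implies locally uniform convergence of two spatial derivatives. It therefore implies bounded pointwise convergence of $\mathsf a$ and $\mathsf r$. By compactness and uniqueness in (L2), the map is continuous. The Schauder–Tychonoff theorem gives a fixed point, and (4.8) gives $L$.

*Step 3: the gain in scale.* Suppose $H'=H$, and take $t_0=-H$. By (L1) with $\ell=\sqrt H$,

$$
\operatorname{osc}_{Q_2}v\le CH^{-\alpha/2}\qquad\text{for every }x_0.
$$

Apply (L2) to $v-v(t_0,x_0)$ and use (4.8). We obtain

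$$
[u_s]_K\le C\big(H^{-\alpha/2}+H^{-1}+K_0^{-1}\big),
$$

with $C$ independent of $H$. Choosing first $H$, and then $\delta_0$ and $K_0$, makes this at most $1/8$. ∎

**Lemma 4.6.** *Let $\delta\le\delta_0$. There are a pathwise solution $u$ on $[0,T]$ and a step function $K(t)\ge1$ such that*

$$
[u_t]_{K(t)}\le L,\qquad \int_0^TK(t)^2dt\le CJ,\qquad \sup_tK(t)\le e^{CJ}. \tag{4.9}
$$

**Proof.** We may assume that $L$ is a power of two and that $[h]_{K_0}\le1$. Start at time $T$ with $K=K_0$. Suppose that we have reached $t>0$ with $[u_t]_K\le1$. Lemma 4.4 gives $\|u_t\|_\infty\le M$, so Lemma 4.5 applies. Let $\tau'$ be the largest of the points $\tau_i$ below $t$.

- If $t-HK^{-2}>\tau'$, continue to $t-HK^{-2}$ and replace $K$ by $\max(K/2,K_0)$.
- Otherwise, continue to $\tau'$ and replace $K$ by $LK$.

In either case the induction hypothesis is restored.

There are at most $J$ steps of the second kind. Hence at most $J\log_2L$ steps halve $K$. Every remaining step has length $HK_0^{-2}$, so there are at most $TK_0^2/H$ of them. The construction thus reaches zero after at most $CJ$ steps. Each step contributes at most $H$ to $\int K^2dt$, and always $K\le K_0L^J$. ∎

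**Lemma 4.7.** *For a sufficiently small fixed $\delta$, the following holds. Let $(X,\theta)$ be generated from $(s,x)$ by the solution of Lemma 4.6. Let $(X',\theta')$ be any frozen solution from $(s,x)$ for $\beta^q$. Then*

$$
\sup_t\mathbb E\big(|X_t'-X_t|^2+|Y_t'-Y_t|^2\big)+\mathbb E\int_s^T|\theta'-\theta|^2dt\le e^{CJ}\|q\|_{L^1}^2, \tag{4.10}
$$

*where $J=J(\beta)$.*

**Proof.** Work on $[\tau_{i+1},\tau_i]\cap[s,T]$, and write $(\psi,\eta)=\Phi_{t,\tau_i}$. By (4.3), the process $\Phi_{t,\tau_i}(X',Y')$ has characteristics

$$
(\Phi_{t,\tau_i})_*c(X',\theta')+(D\Phi_{t,\tau_i}V_jq^j,0,0).
$$

Put $w=\eta(\cdot,u_t)=v_t\circ\psi$ and

$$
\Gamma(x,Y)=\eta(x,Y)-w(x),\qquad \Delta_t=\Gamma(X_t',Y_t').
$$

Since $\Gamma\circ(\mathrm{id},u_t)=0$, identity (4.2) gives $\Gamma_*c(x,\theta^u)=(-\partial_Y\eta\,\mathcal A[u],0,0)$. By Itô's formula and (4.6), the characteristics of $\Delta$ are $(\mu+D\Gamma\,V_jq^j,\Sigma,\kappa)$, where

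$$
(\mu,\Sigma,\kappa)=\Gamma_*c(X',\theta')-\Gamma_*c(X',\theta^u(X')).
$$

With $\theta^u$ evaluated at $X'$, set

$$
d_0=|Y'-u|,\qquad d_1=|Z'-Z^u|+\|k'-k^u\|,\qquad S^2=|\Sigma|^2+\|\kappa\|^2 .
$$

Lemma 4.4 gives $d_0/2\le|\Delta|\le2d_0\le4M$. By (4.9),

$$
|Dw|+|Z^u|\le CK,\qquad |D^2w|\le CK^2,\qquad |k^u|\le CK\varpi .
$$

Pass from $\theta^u$ to $\theta'$ in two stages. Replacing $u$ by $Y'$ changes the drift of $\Gamma_*c$ by at most $CK^2d_0$. It changes the two martingale integrands by at most $CKd_0$. For the compensator terms, these bounds follow from Taylor's formula and $\varpi\in L^2_\nu$.

Next replace $(Z^u,k^u)$ by $(Z',k')$. The part involving $w$ changes only through $b$. Since $\|\Phi_{t,\tau_i}-\mathrm{id}\|_4\le\delta$, the drift changes by at most $C(Kd_1+\delta d_1^2)$. The martingale integrands change by $Z'-Z^u$ and $k'-k^u$, up to a relative error $\delta$. Therefore

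$$
|\mu|\le C(K^2d_0+Kd_1+\delta d_1^2),\qquad d_1\le C(S+Kd_0),
$$

with constants independent of $\delta$.

Because $|\Delta|\le4M$, we can fix $\delta$ so small that

$$
2|\Delta||\mu|\le\tfrac12S^2+CK^2|\Delta|^2.
$$

Itô's formula now gives

$$
\mathbb E|\Delta_t|^2+\tfrac12\mathbb E\int_t^{\tau_i}S^2dr\le\mathbb E\,d_0(\tau_i)^2+C\int_t^{\tau_i}\big(K^2\,\mathbb E|\Delta|^2+K|q|\,\mathbb E|\Delta|\big)dr .
$$

Let $Q=\int_0^TK|q|\,dt$. If $Q>0$, use $2|\Delta|\le|\Delta|^2/Q+Q$; otherwise the last term vanishes. Gronwall's lemma bounds $\sup\mathbb E\,d_0^2+\mathbb E\int d_1^2dt$ on this interval by

$$
C\exp\Big(C\int_{\tau_{i+1}}^{\tau_i}K^2dt\Big)\big(\mathbb E\,d_0(\tau_i)^2+Q^2\big).
$$

Iterating from $d_0(T)=0$ and using (4.9), we find

$$
\sup_t\mathbb E\,d_0^2+\mathbb E\int_s^Td_1^2\,dt\le e^{CJ}\|q\|_{L^1}^2. \tag{4.11}
$$

For the forward component, put $d_2=|X'-X|$. On each interval this is comparable to $|\psi(X')-\psi(X)|$. The drift of the latter difference is bounded by $C(K^2d_2+d_0+d_1+|q|)$. Since $\sigma$ and $\varphi$ do not depend on $(Z,k)$, its martingale integrands are bounded by $C(Kd_2+d_0)$.

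The same Gronwall argument, run forwards from $d_2(s)=0$, gives $\sup_t\mathbb E\,d_2^2\le e^{CJ}\|q\|_{L^1}^2$. Finally,

$$
|Y'-Y|\le d_0+CKd_2,\qquad |\theta'-\theta|\le d_0+d_1+CK^2d_2 .
$$

These inequalities, (4.9) and (4.11) prove (4.10). ∎

**Proof of Theorem 2.2.** Assume first (A4). Any other pathwise solution generates frozen solutions from every $(s,x)$. Lemma 4.7 with $q=0$ shows that it equals $u$. In particular, $u_t$ depends only on the restriction of $\beta$ to $[t,T]$.

If $\beta_i\to\beta$, the numbers $J(\beta_i)$ are bounded. By (4.9) and (4.6), the corresponding solutions are relatively compact for locally uniform convergence with two spatial derivatives. Each limit solves (4.6) for $\beta$. Thus $u$ depends continuously on $\beta$, and for $\beta=\mathbf B$ it is adapted. Lemma 4.3 gives existence and uniqueness of the classical solution. Part (ii) follows from Lemma 4.4, (4.9) and (4.5).

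Now assume only (A1)–(A3). We show that $\sup_R\|u^R\|_\infty<\infty$ a.s. The constant $C_V$ can be chosen independently of $R$. In this part $\delta$ is allowed to vary.

On a $\delta$-short interval $[t,\tau]$, consider $\tilde Y=\eta_{\cdot,\tau}(X,Y)$ along a solution generated by $u^R$. Let $(\mu,\Sigma,\kappa)=\eta_*c$ be its characteristics, and let $S^2=|\Sigma|^2+\|\kappa\|^2$. Uniformly in $R$,

$$
|Z|+\|k\|\le C(1+S),\qquad |\mu|\le C(1+|\tilde Y|+S+\delta S^2).
$$

Put $\mathsf m(t)=(1+\|u_t^R\|_\infty^2)^{1/2}$, which is continuous in $t$. Itô's formula for $|\tilde Y|^2$ gives constants $c_0\le\frac12$ and $C_1$ such that

$$
\delta\sup_{[t,\tau]}\mathsf m\le c_0\quad\Longrightarrow\quad \mathsf m(t)\le e^{C_1(\tau-t)}\mathsf m(\tau)+\delta. \tag{4.12}
$$

Define deterministic sequences by

$$
m_0=\mathsf m(T),\qquad \delta_i=\frac{c_0e^{-C_1T}}{4m_i},\qquad m_{i+1}=m_i+\delta_i .
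$$

Starting from $T$, take successively maximal $\delta_i$-short intervals, $i\ge0$. By (4.12), continuity and induction, $\mathsf m(t)\le e^{C_1(T-t)}m_{i+1}$ on the interval with index $i$. The hypothesis of (4.12) cannot fail first, since this bound is at most $c_0/(2\delta_i)$.

We have $m_i^2\le m_0^2+Ci$, so $\sum_i\delta_i^2=\infty$. By Brownian scaling and the strong Markov property, the lengths of the intervals are $\delta_i^2\vartheta_i$, with $\vartheta_i$ independent, identically distributed and positive. Their sum diverges a.s. Finitely many intervals therefore cover $[0,T]$, which gives the uniform bound.

For all large $R$, the coefficients $g^R$ and $g$ agree on a unit neighbourhood of the graph of $u^R$. Their flows agree near that graph over short time intervals, so $u^R$ is a pathwise solution for $g$. Conversely, any pathwise solution for $g$ is bounded. It is therefore a pathwise solution for $g^R$ for all large $R$, and equals $u^R$. The resulting unique solution is adapted, being the limit of the $u^R$. Lemma 4.3 completes the proof. ∎

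**Proof of Theorem 3.1.** The coefficients do not depend on time, so we may start at time zero.

*Step 1: Malliavin regularity of the characteristic.* Let $(X,\theta)$ be generated by $u$ from $(0,x)$, and set

$$
e(\beta)=\big(\psi_{0,T}(x),\ (\psi_{\cdot,T})_*c^0(X,\theta)\big)\in\mathcal H .
$$

This is measurable in $\beta$, because the coefficients of the equation for $X$ are. Moreover $\psi_{t,T}(X_t)=I_te$ and $\|e\|_{\mathcal H}\le|x|+\exp(CJ)$.

Integrating (4.3) gives

$$
\psi^q_{t,T}-\psi_{t,T}=\int_t^T(D\psi_{r,T}\gamma_j)\circ\psi^q_{t,r}\;q_r^j\,dr .
$$

By (4.4), its $C^2$ norm is at most $\exp(CJ(\beta)+CJ(\beta^q))\|q\|_{L^1}$.

Replacing $\psi$ by $\psi^q$ changes $\psi_*c^0$ by at most $C\|\psi^q-\psi\|_2$. Also, $\psi_*c^0$ is Lipschitz in $(x,\theta)$ with constant $\exp(CJ)$. Lemma 4.7 therefore yields

$$
\|e(\beta^q)-e(\beta)\|_{\mathcal H}\le\exp\big(CJ(\beta)+CJ(\beta^q)\big)\|q\|_{L^1}.
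$$

The lift of $B+\int_0^\cdot q\,dt$ is $\mathbf B^q$. By (4.5), the Cameron–Martin formula and Hölder's inequality,

$$
\|e(\mathbf B^q)-e(\mathbf B)\|_{L^4(\Omega;\mathcal H)}\le C\|q\|_{L^1}\qquad\text{if }\|q\|_{L^2}\le1. \tag{4.13}
$$

Let $e_i$ be the conditional expectation of $e(\mathbf B)$ given the increments of $B$ on the dyadic partition of order $i$. Shifting one coordinate of one increment by $\varepsilon$ corresponds to a $q$ that is constant on that interval, with $\|q\|_{L^1}=|\varepsilon|$. This shift leaves the Brownian bridges unchanged, so it commutes with the conditional expectation.

By (4.13), the weak partial derivatives of $e_i$ are bounded in $L^4$, uniformly in $i$. They are the values of $\nabla_te_i$. Since $e_i\to e$ in $L^2$, weak compactness and closedness of $\nabla$ [19, Lemma 1.2.3] give

$$
e\in\mathbb D^{1,2}(\mathcal H),\qquad \operatorname*{ess\,sup}_t\ \mathbb E\|\nabla_te\|_{\mathcal H}^4<\infty. \tag{4.14}
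$$

*Step 2: existence.* Put $y=\hat X$. The fields $\psi_{t,T}$ and $u_t$ are invariant under $\pi_t$. By Lemma 4.2(a), a version of $\psi_{t,T}(y_t)$ is a $0$-process with characteristics $(\psi_{t,T})_*c^0(y,\theta^u(y))$ and integrand $\zeta_t=I_t(\nabla_te)\circ\pi_t$.

Apply Lemma 4.1 with $\psi_{t,T}^{-1}$. It shows that $y$ is a $\gamma$-process with characteristics $c^0(y,\theta^u(y))$, whose integrand $z$ satisfies

$$
z_t+\gamma(y_t)=\big(D\psi_{t,T}(y_t)\big)^{-1}\zeta_t .
$$

Apply the lemma again with $(\mathrm{id},u_t)$. By (4.2), the pair $(y,u(\cdot,y))$ is a $V$-process with characteristics $c(y,\theta^u(y))$. This is (1.2), with all the identities stated in the theorem.

It remains to check integrability. Theorem 2.2(ii) handles $Y$, $Z$ and $k$. Undoing the exchange and using (4.4) and (4.9), we get

$$
\mathbb E\big(|z_t+\gamma(y_t)|^2+|\bar Z_t|^2\big)\le C\,\mathbb E\big[\exp(CJ)\,\|\nabla_te\|_{\mathcal H}^2\big].
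$$

By (4.5) and (4.14), this is bounded for a.e. $t$. The forward equation then gives $y\in\mathcal M^2$.

*Step 3: uniqueness of $(y,Y,Z,k)$.* Take any solution, and put $\xi=(y,Y)$. The Burkholder–Davis–Gundy inequality gives $\mathbb E\sup_t|\xi_t|^2<\infty$. By Lemma 4.1, $\tilde\xi_t=\Phi_{t,T}(\xi_t)$ is a $0$-process with characteristics $(\Phi_{t,T})_*c(y,\theta)$. By (4.4), also $\mathbb E\sup_t|\tilde\xi_t|^2<\infty$.

Let $\mathbb B$ be the second level of $\mathbf B$, and define

$$
\varrho=\iint_{0<s<t<T}\frac{|B_t-B_s|^{20}+|\mathbb B_{s,t}|^{10}}{(t-s)^{10}}\,ds\,dt .
$$

This variable lies in a finite sum of Wiener chaoses, so $\varrho\in\mathbb D^{1,2}$. The Garsia–Rodemich–Rumsey inequality [11, Appendix A] bounds the $2/5$-Hölder norm of $\mathbf B$ by $C\varrho^{1/20}$.

The exchange $\pi_t$ leaves the increments of $B$ after $t$ unchanged. Hence, on $\{\varrho\circ\pi_t\le r\}$, the first two derivatives of $\Phi_{t,T}$ are bounded by a constant $C_r$. On that set the drift of $\tilde\xi$ is at most $C_r(1+|\theta|^2)$. Its other integrands are at most $C_r(1+|\theta|+|z|+|\bar Z|)$. Thus Lemma 4.2(b) applies and gives

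$$
\Phi_{t,T}(\hat\xi_t)=\tilde\xi_0+I_t\big((\Phi_{\cdot,T})_*c(\hat y,\hat\theta)\big).
$$

Since $B$ is independent of $(W,N)$, the process $(\hat y,\hat\theta)$ is a frozen solution for almost every value of $\mathbf B$. Lemma 4.7 with $q=0$ identifies it with $(X,\theta)$ from Step 1. Therefore $(y,Y,Z,k)$ is unique.

*Step 4: uniqueness of $(z,\bar Z)$.* Let $\zeta\in\mathcal M^2$ be the difference of the pairs $(z,\bar Z)$ of two solutions. Subtracting their equations gives

$$
\int_0^t\zeta_j\,(d\bar W^j-\overleftarrow{dB}{}^j)=-\int_0^tDV_j(\xi)\,\zeta_j\,ds .
$$

Along dyadic partitions, the sum of the squared increments of the left side converges in $L^1$ to $2\int_0^T|\zeta|^2dt$. To see this, first take a bounded dyadic step process whose value on $[t_i,t_{i+1}]$ is measurable for $\mathcal F_{t_i}\cap\mathcal F_{t_{i+1}}$. The assertion then follows from the quadratic variation of $\bar W-B$. Such processes are dense in $\mathcal M^2$, and the two Itô isometries control the approximation uniformly in the partition.

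The right side has zero quadratic variation. Hence $\zeta=0$, and the proof is complete. ∎

## References

[1] A. Agresti, M. Sauerbrey and M. Veraar, A stochastic flow approach to De Giorgi–Nash–Moser estimates for SPDEs with smooth transport noise, arXiv:2511.12692, 2025.

[2] A. Al-Hussein and B. Gherbal, Maximum principle for optimal control of forward-backward doubly stochastic differential equations with jumps, arXiv preprint, January 2013.

[3] G. Barles, R. Buckdahn and E. Pardoux, Backward stochastic differential equations and integral-partial differential equations, Stochastics Stochastics Rep. 60 (1997), 57–83.

[4] D. Becherer, P. Friz and Y. Sun, A pathwise approach to semilinear SPDEs with Lévy drivers, arXiv:2609.35176, 2026.

[5] A. Brandt, Interior Schauder estimates for parabolic differential- (or difference-) equations via the maximum principle, Israel J. Math. 7 (1969), 254–262.

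[6] R. Buckdahn and J. Ma, Stochastic viscosity solutions for nonlinear stochastic partial differential equations. Part I, Stochastic Process. Appl. 93 (2001), 181–204.

[7] T. Cass, C. Litterer and T. Lyons, Integrability and tail estimates for Gaussian rough differential equations, Ann. Probab. 41 (2013), 3026–3050.

[8] F. Delarue, On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case, Stochastic Process. Appl. 99 (2002), 209–286.

[9] J. Diehl and P. Friz, Backward stochastic differential equations with rough drivers, Ann. Probab. 40 (2012), 1715–1758.

[10] P. Friz, J. Song, H. Zhang and K. Zhang, Rough backward stochastic differential equations, arXiv:2609.06606, 2026.

[11] P. Friz and N. Victoir, Multidimensional Stochastic Processes as Rough Paths, Cambridge University Press, 2010.

[12] N. V. Krylov, On the Itô–Wentzell formula for distribution-valued processes and related topics, Probab. Theory Related Fields 150 (2011), 295–319.

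[13] N. V. Krylov and E. Priola, Elliptic and parabolic second-order PDEs with growing coefficients, Comm. Partial Differential Equations 35 (2010), 1–22.

[14] N. V. Krylov and M. V. Safonov, A certain property of solutions of parabolic equations with measurable coefficients, Math. USSR Izv. 16 (1981), 151–164.

[15] H. Kunita, Stochastic Flows and Stochastic Differential Equations, Cambridge University Press, 1990.

[16] G. M. Lieberman, Intermediate Schauder theory for second order parabolic equations IV. Time irregularity and regularity, Differential Integral Equations 5 (1992), 1219–1236.

[17] J. Ma, P. Protter and J. Yong, Solving forward-backward stochastic differential equations explicitly: a four step scheme, Probab. Theory Related Fields 98 (1994), 339–359.

[18] A. Matoussi, D. Possamaï and W. Sabbagh, Probabilistic interpretation for solutions of fully nonlinear stochastic PDEs, arXiv:1412.5548.

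[19] D. Nualart, The Malliavin Calculus and Related Topics, 2nd ed., Springer, 2006.

[20] E. Pardoux and S. Peng, Backward doubly stochastic differential equations and systems of quasilinear SPDEs, Probab. Theory Related Fields 98 (1994), 209–227.

[21] E. Pardoux and P. Protter, A two-sided stochastic integral and its calculus, Probab. Theory Related Fields 76 (1987), 15–49.

[22] E. Pardoux and S. Tang, Forward-backward stochastic differential equations and quasilinear parabolic PDEs, Probab. Theory Related Fields 114 (1999), 123–150.

[23] S. Peng and Y. Shi, A type of time-symmetric forward-backward stochastic differential equations, C. R. Acad. Sci. Paris Ser. I 336 (2003), 773–778.

[24] E. Shamarova and R. Sá Pereira, Forward-backward SDEs with jumps and classical solutions to nonlocal quasilinear parabolic PDEs, Stochastic Process. Appl. 130 (2020).

[25] L. Zhang and Y. Shi, General doubly stochastic maximum principle and its applications to optimal control of SPDEs, arXiv:1009.6061.

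[26] Q. Zhu and Y. Shi, Forward-backward doubly stochastic differential equations with random jumps and stochastic partial differential-integral equations, arXiv:1005.2494.
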